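# Truncation-free Tests of Independence in Left-truncated and Right-censored Data: Exact Size and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference from left-truncated data usually rests on quasi-independence of the lifetime and the entry time. We construct tests of this hypothesis and, more generally, of the hypothesis that a covariate does not affect the hazard. For continuous lifetimes and conditionally independent censoring, a randomized version has an exactly uniform p-value in finite samples, whatever the lifetime, truncation and censoring laws. We then find the minimax separation rates, uniformly over these laws, when the relative hazard is $s$-Hölder and bounded away from zero and infinity. For quasi-independence the squared rate is the complete-data rate $n^{-2s/(2s+1)}$, for every $s>0$. For $d$ covariates, on which the truncation may depend, separation must discount times at which the risk set is nearly empty. The squared rate is then the complete-data rate $n^{-4s/(4s+d+1)}$ if $s\ge(d+1)/4$, and the slower rate $n^{-3s/(2s+d+1)}$ otherwise. Upper and lower bounds agree up to constants.

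**Keywords:** Exact test; Left-truncation; Minimax rate; Quasi-independence; Right-censoring.

## Introduction

Let $Y$ be a lifetime and $T$ the time at which its observation begins. Under left truncation, a subject reaches the sample only if it survives until $T$. The theory of the product-limit estimator (Woodroofe [25], Stute and Wang [21]) takes $Y$ and $T$ to be independent. The data can address only *quasi-independence*: among sampled subjects, the hazard after entry does not depend on the entry time.

Zamini, Fakoor and Sarmad [26] showed that under independence a nearest neighbor density estimator has a truncation-free asymptotic variance. Mielniczuk [19] had found the analogous fact for censoring. We ask whether the independence assumption can itself be tested in a truncation-free way. This means that neither the null law of the test nor the amount of dependence it is guaranteed to detect should depend on the truncation.

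We allow a censoring time $V$ and a covariate $Z$, and scale time so that $0\le T<V\le1$. All probabilities refer to a sampled subject. The model is

$$
P(Y>y\mid T,V,Z)=\exp\Big\{-\int_T^y\varphi(u,Z)\,d\Lambda(u)\Big\},\qquad T\le y<1, \tag{1}
$$

and we observe $(T,Z,X,\delta)$, where $X=\min(Y,V)$ and $\delta=1\{Y<V\}$. The null hypothesis is $H_0:\varphi\equiv1$, with $\Lambda$ and the law of $(T,V,Z)$ unspecified. For $Z=T$ this is quasi-independence.

Rank and log-rank tests of quasi-independence were given by Tsai [24], Efron and Petrosian [10], Jones and Crowley [16], and Emura and Wang [11]. Chiou et al. [7] and Tenzer et al. [22] proposed permutation tests for general alternatives, but censoring that depends on the covariate destroys the exchangeability behind such tests. The closest work is by Fernández et al. [12, 13]. Their kernel tests, for covariate effects and for quasi-independence, have asymptotic level and are consistent against fixed alternatives. The two-sample test of ter Schure et al. [23] is valid in finite samples and is directed at proportional hazards.

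For complete data with regular densities of smoothness $s$ in dimension $q$, the optimal squared separation is $n^{-4s/(4s+q)}$; see [15] and, for independence, [1, 4, 17]. We know of no corresponding result for truncated data. The difficulty is that truncation can make the risk sets arbitrarily small and can change their composition arbitrarily fast.

To measure dependence, put $R(y)=1\{T<y\le X\}$ and $C(y)=ER(y)$. For functions of $(y,Z)$, let $E_y$, $\mathrm{Var}_y$ and $\mathrm{Cov}_y$ denote moments given $R(y)=1$. Define

$$
\Delta=\int C(y)\,\mathrm{Var}_y(\varphi)\,d\Lambda(y). \tag{2}
$$

The Kullback–Leibler divergence from the law of one observation to the closest null law with the same distribution of $(T,V,Z)$ is $\int C\,E_y[\varphi\log(\varphi/E_y\varphi)]\,d\Lambda$. Under A2 below, this has the same order as $\Delta$.

A failure cannot be compared with anything if no other subject is at risk. To account for this, let $\ell=\lfloor n/6\rfloor$ and define

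$$
w(y)=E\{\mathrm{Bin}(\ell,C(y))-1\}_+,\qquad
\langle g,g'\rangle=\int w\,\mathrm{Cov}_y(g,g')\,d\Lambda,\qquad I_n=\|\varphi\|^2, \tag{3}
$$

where $\|g\|^2=\langle g,g\rangle$. Since $w=\ell C-1+(1-C)^\ell$, we have $w\le\ell C$ and $w\asymp nC\min(1,nC)$. Thus $I_n$ is of order $n\Delta$, except that times with $nC(y)<1$ are discounted.

We now define the test. Divide the sample into six groups of size $\ell$, ignoring any remainder. Within a group, let $r(y)$ be the number at risk. Let $\bar g(y)$, $\mathrm{var}_y$ and $\mathrm{cov}_y$ be moments under the uniform law on the risk set, taken as zero if it is empty. Put

$$
W(g)=\sum_i\delta_i\{g(X_i,Z_i)-\bar g(X_i)\},\qquad
S(g,g')=\sum_i\delta_i\,\mathrm{cov}_{X_i}(g,g').
$$

A subscript indicates the group, and vector arguments are treated coordinatewise. Choose a number $v>0$ and a measurable feature map $\Phi(y,z)\in\mathbb R^D$ with $|\Phi|\le1$. Both may depend on groups 5 and 6. The first three groups give the score

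$$
\hat g=\Phi^{\top}A\,W_3(\Phi),\qquad
A=\{\mathrm{Id}+S_1(\Phi,\Phi)+S_2(\Phi,\Phi)\}^{-1}. \tag{4}
$$

Like the nearest neighbor bandwidth in [26], $A$ normalizes by the amount of data that is locally available.

List the failures of group 4 in time order, and let $\xi_j$ be the contribution of the $j$th to $W_4(\hat g)$. Let $\nu_j$ be the law of this contribution if the failing subject were drawn uniformly from its risk set. It has finite support, mean zero and some variance $\sigma_j^2$.

Skorokhod's embedding gives a stopping time, with mean $\sigma_j^2$, at which a Brownian motion has law $\nu_j$. Draw such a stopped path conditionally on its ending at $\xi_j$. Join these paths in order, let $\tau$ be their total duration, and continue with an independent Brownian motion. The resulting path $B$ satisfies $B(\tau)=W_4(\hat g)$. With

$$
\mathcal E(x,t)=\Big(1+\frac tv\Big)^{-1/2}\exp\Big\{\frac{x^2}{2(v+t)}\Big\},\qquad
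\tau^*=\sum_j(\xi_j^2+\sigma_j^2),
$$

define

$$
p_n=\Big\{\sup_{t\ge0}\mathcal E(B(t),t)\Big\}^{-1},\qquad
p_n^*=\mathcal E(W_4(\hat g),\tau^*)^{-1}. \tag{5}
$$

The second version needs no simulated paths.

Several ingredients are borrowed. Uniformity on the risk set underlies Cox's partial likelihood [8]. Ridge-normalized kernel tests are studied in [14], and testing in a direction learned from another subsample in [18]. The function $\mathcal E$ is the normal mixture of Robbins and Siegmund [20], and the normalization $\tau^*$ comes from Bercu and Touati [3]. For rough alternatives we adapt two devices from discrete two-sample testing [6, 9]: reweighting cells by preliminary counts, and hiding light cells among heavy ones.

### Assumptions

**A1:** The $n\ge12$ subjects are i.i.d. and satisfy (1), with $\Lambda$ continuous and nondecreasing on $[0,1)$.

**A2:** $1/L\le\varphi\le L$, where $L>1$.

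**A3:** $Z\in[0,1]^d$, with $d\ge1$; write $q=d+1$. For $k=\lceil s\rceil-1$, the derivatives of $\varphi$ on $[0,1]^q$ of order at most $k$ are bounded by $L$, and those of order $k$ are $(s-k)$-Hölder with constant $L$.

Nothing is assumed about the law of $(T,V,Z)$, and $\Lambda$ need not have a density. The next section states the results, and the one after it gives two applications. All proofs of the theorems are in the Appendix.

## Results

### 1.1. Null distribution

**Theorem 1.** *Under **A1** and $H_0$, for every choice of $(\Phi,v)$, $p_n$ is uniform on $(0,1)$, and $P(p_n^*\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$.*

*Proof.* In the Appendix.

Below, "the test" rejects when $p_n\le\alpha$. Every statement on its power also holds for $p_n^*$.

### 1.2. Power

Let $\Gamma$ be the Gram matrix of the coordinates of $\Phi$ under (3), and put

$$
\mathcal D=\mathrm{tr}\{\Gamma^2(\mathrm{Id}+\Gamma)^{-2}\}\le\min\{D,\ \mathrm{tr}\,\Gamma,\ \mathrm{tr}\,\Gamma^2\}. \tag{6}
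$$

**Theorem 2.** *Assume **A1–A2**, let $(\Phi,v)$ be fixed with $\mathcal D\le M_0v$, and let $\alpha,\beta\in(0,1)$. There is $M$, depending only on $(L,M_0,\beta)$, such that the test has power at least $1-\beta$ whenever some $\theta\in\mathbb R^D$ satisfies*

$$
\|\varphi-\theta^\top\Phi\|^2\le\frac{I_n}4,\qquad
\frac{I_n^2}{I_n+|\theta|^2}\ge M\sqrt v\,\log(e/\alpha). \tag{7}
$$

*Proof.* In the Appendix.

### 1.3. Minimax rates

Define

$$
\rho_n=\begin{cases}n^{-4s/(4s+q)},& s\ge q/4,\\[2pt] n^{-3s/(2s+q)},& s<q/4.\end{cases}
$$

**Theorem 3 (covariates).** *Fix $s>0$, $d\ge1$, $L>1$ and $\beta\in(0,1)$.*

*(i) There are constants $M,n_0$, and a choice of $(\Phi,v)$ depending only on $(n,s,d)$, such that for $n\ge n_0$ and all $\alpha\in(0,1)$ the test has power at least $1-\beta$ at every law satisfying **A1–A3** and*

$$I_n/n\ge M\log(e/\alpha)\,\rho_n.$$

*(ii) If $\alpha<1-\beta$, there is $c>0$ such that, for large $n$, every test of level $\alpha$ has power less than $1-\beta$ at some law satisfying **A1–A3** and $I_n/n\ge c\rho_n$. This remains true when $\Lambda$ is known and there is no censoring, for a suitable $\Lambda$ that may depend on $n$.*

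*Proof.* In the Appendix.

For quasi-independence, both the discounting and the slower rate disappear.

**Theorem 4 (quasi-independence).** *Let $Z=T$, and fix $s>0$, $L>1$ and $\beta\in(0,1)$.*

*(i) There are constants $M,n_0$, and a choice of $(\Phi,v)$ depending only on $(n,s)$ and groups 5 and 6, such that for $n\ge n_0$ and all $\alpha\in(0,1)$ the test has power at least $1-\beta$ at every law satisfying **A1–A3** and*

$$\Delta\ge M\log(e/\alpha)\,n^{-2s/(2s+1)}.$$

*(ii) If $\alpha<1-\beta$, there is $c>0$ such that, for large $n$, every test of level $\alpha$ has power less than $1-\beta$ at some law satisfying **A1–A3** and $\Delta\ge cn^{-2s/(2s+1)}$. This remains true when no subject is censored or lost to truncation.*

*Proof.* In the Appendix.

**Remark 1.** For $d=1$, the slower rate in Theorem 3 is caused by truncation. Suppose that $T=0$ and $s<1/2$. Replacing $(T,Y,V)$ by $(Z/2,(1+Y)/2,(1+V)/2)$ gives a quasi-independence problem with the same $\Delta$. By Theorem 4 the rate $n^{-2s/(2s+1)}$ is then attained, for all censoring and covariate laws. Once truncation is allowed, the best rate is $n^{-3s/(2s+2)}$.

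**Remark 2.** In Theorem 3, $I_n/n$ cannot be replaced by $\Delta$. Cut time into $n^3$ intervals of unit $\Lambda$-mass, and follow each subject through one interval chosen uniformly. Let $Z$ be a fair binary variable and $\varphi=1+\epsilon z$, so that $\Delta\asymp\epsilon^2$. Now form a random null law: give each interval its own fair value $z$, shared by all its subjects, and multiply $d\Lambda$ there by $1+\epsilon z$. The two samples can be coupled to agree unless two subjects share an interval, which has probability at most $1/n$.

**Corollary 1.** *Fix $s_0>0$ and let $Z\in[0,1]^d$. In each of the two problems there is a test of level $\alpha$, depending on neither $s$ nor $L$, that attains the rate of Theorem 3 or 4 up to a factor $\log\log n$ for every $s\le s_0$. It is also consistent against every fixed law satisfying **A1–A2** and $\Delta>0$.*

## Application

The following are direct consequences of the results. We report no numerical study, and the constants and the six-way split have not been tuned for practice.

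### 1. Two samples with unequal truncation and censoring

Let $Z\in\{0,1\}$. Theorem 1 gives a test of equal hazards with exact size, even when the groups have different unknown entry and censoring laws. Use separate polynomial features in $y$ for the two groups. The proof of Theorem 3(i) then applies with $q=1$. Under A2, an $s$-Hölder relative hazard with $s\ge1/4$ is detected once $I_n/n$ exceeds a constant multiple of $n^{-4s/(4s+1)}$.

### 2. The Markov property in an illness–death model

Consider the subjects seen to enter the intermediate state, conditionally on their number, and let $T$ be the entry time. The Markov property is $H_0$ with $Z=T$, as in [16]. Under A1–A3, Theorems 1 and 4 give a test of exact size and optimal rate, with censoring allowed to depend on $T$.

## Conclusion

For bounded Hölder relative hazards, quasi-independence can be tested with a truncation-free null law and at the complete-data rate, uniformly over baseline hazards, entry laws and conditionally independent censoring. For general covariates, with separation measured by $I_n/n$, the complete-data rate survives exactly when $s\ge(d+1)/4$. The arguments use one-sided risk sets and do not cover double truncation.

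## Appendix

Constants in $\lesssim$ and $\asymp$ may depend on $L,s,d,\beta,M_0$. They never depend on $n$, $\alpha$, $\Lambda$ or the law of $(T,V,Z)$. We use a filtration in which every $(T_i,V_i,Z_i)$ is known at time zero. The failure counting process of subject $i$ then has compensator $\int R_i(y)\varphi(y,Z_i)\,d\Lambda(y)$; see [2]. In particular, under A2,

$$
\int C\,d\Lambda\le L\,P(\delta=1)\le L,\qquad \int w\,d\Lambda\le Ln. \tag{8}
$$

**Lemma 1.** *Under **A1–A2**, for fixed bounded measurable $g$ and fixed $\Phi$ with $|\Phi|\le1$:*

*(a) $EW(g)=\langle g,\varphi\rangle$ and $L^{-1}\|g\|^2\le ES(g,g)\le L\|g\|^2$;*

*(b) $\mathrm{Var}\,W(g)\lesssim\|g\|^2$ and $E|S(\Phi,g)-ES(\Phi,g)|^2\lesssim\|g\|^2$.*

*Proof.* Given which subjects are at risk at a fixed $y$, their covariates are i.i.d. Hence

$$
E\{r(y)\,\mathrm{cov}_y(g,g')\}=w(y)\,\mathrm{Cov}_y(g,g'). \tag{9}
$$

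The compensators of $W(g)$ and $S(g',g)$ are

$$
\int r\,\mathrm{cov}_y(g,\varphi)\,d\Lambda
\qquad\text{and}\qquad
\int\bar\varphi\,r\,\mathrm{cov}_y(g',g)\,d\Lambda, \tag{10}
$$

which gives (a). Since $|\mathrm{cov}_y(\Phi,g)|^2\le\mathrm{var}_y(g)$, the martingale parts of $W(g)$ and $S(\Phi,g)$ each have second moment at most $LE\int r\,\mathrm{var}_y(g)\,d\Lambda=L\|g\|^2$.

It remains to bound the variances of (10), with $g'=\Phi$. Let a superscript minus indicate that subject $i$ is deleted. When $i$ is at risk and $r^-\ge1$,

$$
r\,\mathrm{cov}_y(g',g)-r^-\mathrm{cov}^-_y(g',g)
=\frac{r^-}{r^-+1}\{g'(y,Z_i)-\bar g'^{\,-}\}\{g(y,Z_i)-\bar g^-\},
$$

and $|\bar\varphi-\bar\varphi^-|\le L/(r^-+1)$. When $r^-=0$, both covariances vanish. Deleting $i$ therefore changes either integrand in (10) by at most a constant times $R_ia_i$, where

$$
a_i(y)=1\{r^-\ge1\}\big(|g(y,Z_i)-\bar g^-|+\mathrm{var}^-_y(g)^{1/2}\big).
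$$

Conditioning as for (9) gives

$$
\sum_iE(R_ia_i^2)\le6\,E(r1\{r\ge2\})\,\mathrm{Var}_y(g)\le12\,w\,\mathrm{Var}_y(g). \tag{11}
$$

For bounded $f$ and $F(u)=\int_0^uf$, integration by parts gives $\int_0^\infty F^2e^{-u}du=2\int_0^\infty Ffe^{-u}du$. By Cauchy–Schwarz we obtain Hardy's inequality,

$$\int_0^\infty F^2e^{-u}du\le4\int_0^\infty f^2e^{-u}du.$$

Condition on the other subjects and on $(T_i,V_i,Z_i)$, which fixes $a_i$. On the time scale $u=\int_{T_i}^y\varphi(\cdot,Z_i)\,d\Lambda$, subject $i$ fails at unit rate. Apply Hardy's inequality to $f=a_i/\varphi$, set to zero after censoring:

$$
E\Big(\int R_ia_i\,d\Lambda\Big)^2\le4L\,E\int R_ia_i^2\,d\Lambda.
$$

Summing over $i$ and using (11), the Efron–Stein inequality proves (b). ■

The next lemma controls $A$ without matrix concentration, which would cost a logarithmic factor.

**Lemma 2.** *Under **A1–A2**, for fixed $\Phi$, $E\,\mathrm{tr}(A\Gamma A\Gamma)\lesssim\mathcal D$.*

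*Proof.* Write $S_k=S_k(\Phi,\Phi)$, $\Sigma=ES_k$ and $A_k=(\mathrm{Id}+S_k)^{-1}$. Given a vector $u$, put $\theta=(\mathrm{Id}+\Sigma)^{-1}u$. Then $u=(\mathrm{Id}+S_k)\theta-(S_k-\Sigma)\theta$. Since $A_k\preceq\mathrm{Id}$,

$$
u^\top A_ku\le2\theta^\top(\mathrm{Id}+S_k)\theta+2|(S_k-\Sigma)\theta|^2.
$$

By Lemma 1 with $g=\theta^\top\Phi$, the right side has expectation $\lesssim\theta^\top(\mathrm{Id}+\Sigma)\theta=u^\top(\mathrm{Id}+\Sigma)^{-1}u$. As $\Sigma\succeq\Gamma/L$, it follows that $EA_k\preceq M_1(\mathrm{Id}+\Gamma)^{-1}$ for a constant $M_1$.

The trace $\mathrm{tr}(A'\Gamma A''\Gamma)$ is monotone in each of the positive semidefinite matrices $A'$ and $A''$. We have $A\preceq A_1$ and $A\preceq A_2$, and $A_1,A_2$ are independent. Thus

$$
E\,\mathrm{tr}(A\Gamma A\Gamma)\le\mathrm{tr}\{(EA_1)\Gamma(EA_2)\Gamma\}\le M_1^2\mathcal D.\qquad■
$$

Let $\mathcal B_j$ be the partition of $[0,1)$ into left-closed intervals of length $2^{-j}$. For $b\in\mathcal B_j$, put $C_b(y)=P(T\in b,\ R(y)=1)$. We write $b<y$ if all of $b$ lies to the left of $y$.

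**Lemma 3.** *Under **A1–A2**, for every $x>0$,*

$$
\int_{\{y:\,b<y\}}C_b\,1\{C_b\le x\}\,d\Lambda\le Lx. \tag{12}
$$

*If also $Z=T$ and **A3** holds, then with $s'=\min(s,1/2)$,*

$$
n\Delta\lesssim I_n+n^{1-2s'}\log n. \tag{13}
$$

*Proof.* For $b<y$, the function $C_b(y)=P(T\in b,X\ge y)$ is nonincreasing. The set where it is at most $x$ is therefore empty or a final interval $H$. The integral in (12) is at most $L\,P(T\in b,\ \delta=1,\ X\in H)\le Lx$.

In (13), times with $nC(y)\ge1$ contribute $\lesssim I_n$. For the other times, use

$$
C(y)\mathrm{Var}_y(\varphi)\le E[R(y)\{\varphi(y,T)-\varphi(y,y)\}^2]
\lesssim\sum_{j\ge1}2^{-2js'}\sum_{b\in\mathcal B_j,\ b<y}C_b(y).
$$

The last step holds because, if $2^{-j}\le y-T<2^{1-j}$, the interval of $\mathcal B_j$ containing $T$ lies to the left of $y$. By (8) and (12), these times contribute to $n\Delta$ at most a constant times

$$\sum_j2^{-2js'}\min(2^j,n)\lesssim n^{1-2s'}\log n.\qquad■$$

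**Proof of Theorem 1.** Condition on all groups except the fourth, which fixes $\hat g$ and $v$. Let $\mathcal G_j$ be generated by the variables $(T_i,V_i,Z_i)$ of group 4, the times and identities of its first $j-1$ failures, the paths drawn for them, and the time of its $j$th failure. If there is no $j$th failure, put $\xi_j=\sigma_j=0$.

Under $H_0$ all subjects at risk have the same intensity, and ties have probability zero. Given $\mathcal G_j$, the failing subject is thus uniform on the risk set, so $\xi_j$ has law $\nu_j$. Averaging over $\xi_j$ removes the conditioning on the endpoint. Given $\mathcal G_j$, the $j$th path is therefore a Brownian motion run to a stopping time. It follows that $B$ is a continuous local martingale with quadratic variation $t$, and hence a Brownian motion.

Next,

$$
\mathcal E(x,t)=\int e^{\lambda x-\lambda^2t/2}\,N(0,1/v)(d\lambda). \tag{14}
$$

So $\mathcal E(B(t),t)$ is a continuous positive martingale starting at 1. It tends to zero in probability, and so almost surely. Optional stopping gives $P\{\sup_t\mathcal E(B(t),t)\ge1/\alpha\}=\alpha$.

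For $p_n^*$, the elementary inequality $e^{x-x^2/2}\le1+x+x^2/2$ yields

$$
E[\exp\{\lambda\xi_j-\lambda^2(\xi_j^2+\sigma_j^2)/2\}\mid\mathcal G_j]\le1.
$$

Iterating and using (14), $E\,\mathcal E(W_4(\hat g),\tau^*)\le1$. Markov's inequality finishes the proof. ■

**Proof of Theorem 2.** We apply Markov's or Chebyshev's inequality six times, each with exceptional probability $\beta/6$.

Put $\mu=EW(\Phi)=\langle\Phi,\varphi\rangle$ and $x=\mu^\top A\mu/\sqrt v$. The first condition in (7) gives $\theta^\top\mu\ge I_n/2$ and $\theta^\top\Gamma\theta\le9I_n/4$. By Lemmas 1(a) and 2, outside two exceptional events,

$$
\theta^\top A^{-1}\theta\lesssim I_n+|\theta|^2,\qquad \mathrm{tr}(A\Gamma A\Gamma)\lesssim v.
$$

By Cauchy–Schwarz, $\mu^\top A\mu\ge(\theta^\top\mu)^2/\theta^\top A^{-1}\theta$. Hence $x\gtrsim M\log(e/\alpha)$, and we may assume $x\ge1$. Moreover,

$$
\mu^\top A\Gamma A\mu\le\{\mathrm{tr}(A\Gamma A\Gamma)\}^{1/2}\,\mu^\top A\mu\lesssim vx.
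$$

Condition on $A$. By Lemma 1(b), the covariance matrix of $W_3(\Phi)$ is at most a constant times $\Gamma$. So $\langle\hat g,\varphi\rangle=\mu^\top AW_3(\Phi)$ has mean $\sqrt v\,x$ and variance $\lesssim vx$, and

$$
E(\|\hat g\|^2\mid A)\lesssim\mu^\top A\Gamma A\mu+\mathrm{tr}(A\Gamma A\Gamma)\lesssim vx.
$$

Outside two more events, $|\langle\hat g,\varphi\rangle-\sqrt v\,x|\lesssim\sqrt{vx}$ and $\|\hat g\|^2\lesssim vx$.

Now condition on $\hat g$. By Lemma 1, $W_4(\hat g)$ has mean $\langle\hat g,\varphi\rangle$ and variance $\lesssim\|\hat g\|^2$. The law of each failing subject has density at most $L^2$ with respect to the uniform law on its risk set. Therefore $E\tau$ and $E\tau^*$ are $\lesssim ES_4(\hat g,\hat g)\lesssim\|\hat g\|^2$. Outside the last two events, for a constant $M_1$ not depending on $M$,

$$
W_4(\hat g)\ge\sqrt v\,(x-M_1\sqrt x),\qquad \tau+\tau^*\le M_1vx.
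$$

For large $x$, both $\log(1/p_n)$ and $\log(1/p_n^*)$ are then at least

$$
\frac{(x-M_1\sqrt x)^2}{2(1+M_1x)}-\frac12\log(1+M_1x)\gtrsim x.
$$

This exceeds $\log(1/\alpha)$ when $M$ is large enough. ■

**Proof of Theorem 3(i).** Choose $m=2^J$, $J\ge1$, with $m^{-2s}\asymp\rho_n$. For each $0\le j\le J$ and each dyadic cube of side $2^{-j}$ in $[0,1]^q$, take the monomials of degree less than $s$ in the rescaled coordinates of the cube. Extend them by zero and multiply them by $c_1/(J-j+1)$. These *polynomial features* satisfy $|\Phi|\le1$ for a suitable $c_1=c_1(s,d)$, and $D\lesssim m^q$. Put $v=\min(m^q,n)$. By (6) and (8), $\mathcal D\lesssim v$.

Let $P_j$ be the piecewise Taylor approximation of $\varphi$ at level $j$, and put $P_{-1}=0$. Then $|\varphi-P_j|\lesssim2^{-js}$. By equivalence of norms on polynomials, the local coefficients of $P_j-P_{j-1}$ are $\lesssim2^{-js}$. Hence $P_J=\theta^\top\Phi$, where

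$$
|\theta|^2\lesssim\sum_{j\le J}(J-j+1)^22^{j(q-2s)}\lesssim m^{q-2s}+J^3,
\qquad \|\varphi-P_J\|^2\lesssim n\rho_n.
$$

If $s\ge q/4$, then $n\rho_n\asymp m^{q/2}\asymp\sqrt v$ and $|\theta|^2\lesssim\sqrt v$. If $s<q/4$, then $m^{2s+q}\asymp n^{3/2}$, $v\asymp n$ and $n\rho_n+|\theta|^2\lesssim m^{q-2s}$. In both cases,

$$
\frac{(n\rho_n)^2}{n\rho_n+|\theta|^2}\gtrsim\sqrt v.
$$

The function $t^2/(t+|\theta|^2)$ is multiplied by at least $x$ when $t$ is multiplied by $x\ge1$. Thus (7) holds once $I_n\ge M\log(e/\alpha)\,n\rho_n$ with $M$ large. ■

**Proof of Theorem 3(ii).** Keep $m$ as above and put $\eta=c_0m^{-s}$, with $c_0$ small. Fix a nonzero smooth function $\chi(y,z)$, supported in $(1/4,3/4)^q$, with $|\chi|\le1$ and $\int\chi\,dy=\int\chi\,dz=0$. For a cube $Q$ of side $1/m$, let $\chi_Q$ be its rescaled copy on $Q$. Let $\varepsilon_Q$ be independent fair signs, and take $V=1$.

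It suffices to construct a mixture of null laws and a mixture of alternatives with two properties. The alternatives must satisfy A1–A3 and, with probability tending to one, $I_n\gtrsim n\eta^2$. The total variation distance between the two sample laws must be $O(c_0^2)+o(1)$. Any test of level $\alpha$ then has average power at most $\alpha+O(c_0^2)+o(1)$.

*Case $s\ge q/4$.* We use Ingster's method [15]; this construction is valid for every $s>0$ if $m\asymp n^{2/(4s+q)}$. Let $Z$ be uniform on $[0,1/2]^d$, and let $T$ be its first coordinate. Under the null, $Y$ is independently uniform on $(1/2,1)$.

Tile $[1/2,3/4]\times[0,1/2]^d$ by cubes $Q$ and put $u=\eta\sum_Q\varepsilon_Q\chi_Q$. Under the alternative, $Y$ has conditional density $2\{1+u(y,Z)\}$ on $(1/2,1)$. Its relative hazard is

$$
\varphi(y,z)=\frac{1+u(y,z)}{1-(1-y)^{-1}\int_0^yu(t,z)\,dt}=1+u(y,z)+O(\eta/m).
$$

Derivatives of $\varphi-1$ of order $k$ are $O(\eta m^k)$, so A2–A3 hold for small $c_0$. On $[1/2,3/4]$ we have $C\asymp1$, and the covariate density among those at risk is comparable to the uniform one. Thus $I_n/n\asymp\Delta\asymp\eta^2$.

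Put $a=\eta^2E\chi_Q(Y,Z)^2\lesssim\eta^2m^{-q}$, computed under the null. The likelihood ratio of the mixture has second moment

$$
E\Big(1+a\sum_Q\varepsilon_Q\Big)^n\le\exp(n^2a^2m^q/2)=\exp\{O(c_0^4)\},
$$

as required.

*Case $s<q/4$.* Now $m\asymp n^{3/(4s+2q)}$, so $\omega=n/m^q\to0$ and $n/m\to\infty$. Tile $[0,1]^q$ by $m^q$ cubes. In each of the $m$ time intervals, use a local coordinate $x\in[0,1)$. Let $\Lambda$ be constant for $x\le1/4$, let $d\Lambda=dx/(5/4-x)$ on the middle half, and let $\Lambda$ increase continuously by $n$ on the last quarter. In the final interval, let it increase to infinity instead.

Independently declare each cube *heavy* with probability $\omega$, and *light* otherwise. Heavy cubes have weight 1 and light cubes have weight $\omega$. The total weight is $(2+o_P(1))n$, of which $(1+o_P(1))n$ is light. A subject picks a cube with probability proportional to weight. It draws $Z$ uniformly from the cube's covariate range and, independently, $T$ uniformly from the first quarter of its time range.

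Under the null, $\varphi=1$. Under the alternative, $\varphi=1$ on heavy cubes, while on a light cube, in local coordinates,

$$
\varphi(x,z)=\frac{1+\varepsilon_Q\eta\chi(x,z)}{1-\varepsilon_Q\eta\,(5/4-x)^{-1}\int_0^x\chi(t,z)\,dt}.
$$

Again A2–A3 hold. Here $\varphi=1+\varepsilon_Q\eta\tilde\chi+O(\eta^2)$, where

$$
\tilde\chi=(5/4-x)\,\partial_x\Big\{(5/4-x)^{-1}\int_0^x\chi(t,z)\,dt\Big\}
$$

is nonzero and has zero integral in $z$. Bounding $\mathrm{Var}_y(\varphi)$ below by the variance within light cubes shows that the middle halves contribute $\gtrsim\eta^2$ to $\Delta$, with probability tending to one. On these halves $nC\gtrsim n/m\to\infty$, so $I_n\gtrsim n\eta^2$.

To compare the mixtures, censor each subject at the end of its own time interval. This changes the sample law by at most $ne^{-n}$ in total variation. A subject from a light cube then has likelihood ratio $1+\varepsilon_Q\eta\chi_Q(X,Z)$, and $\chi_Q(X,Z)$ has null mean zero.

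Next, give each cube a Poisson number of subjects with mean equal to its weight. With probability tending to one there are at least $n$ subjects in all, and a random choice of $n$ of them is the required sample. It is therefore enough to compare the Poisson experiments, in which different cubes are independent.

For one cube, let $p(k)$ be the probability of $k$ subjects, and $p_0(k)$ the probability of being light with $k$ subjects. Then $p(k)\ge\omega/(e\,k!)$ and $p_0(k)\le\omega^k/k!$. Given that the cube is light with $k$ subjects, the likelihood ratio is

$$
\mathcal L_k=\frac12\sum_{\varepsilon=\pm1}\prod_{i=1}^k\{1+\varepsilon\eta\chi_Q(X_i,Z_i)\}.
$$

We have $\mathcal L_0=\mathcal L_1=1$. Expanding the product and using orthogonality gives $E(\mathcal L_k-1)^2\le2^k\eta^4$. The chi-square divergence for one cube is thus

$$
\sum_{k\ge2}\frac{p_0(k)^2}{p(k)}\,E(\mathcal L_k-1)^2
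\le e\,\eta^4\sum_{k\ge2}\frac{2^k\omega^{2k-1}}{k!}\lesssim\omega^3\eta^4.
$$

Finally, $m^q\omega^3\eta^4=c_0^4n^3m^{-4s-2q}\asymp c_0^4$. The divergence for all cubes together is at most $\exp\{O(c_0^4)\}-1$, as required. ■

**Proof of Theorem 4.** Part (ii) is the first construction in the preceding proof, with $d=1$. There $T\le1/2<Y<1$, so no subject is truncated or censored.

For (i), choose $m=2^J\asymp n^{1/(2s+1)}$, so that $nm^{-2s}\asymp m$. The last term of (13) is $o(m)$. It therefore suffices to obtain power when $I_n\ge M\log(e/\alpha)\,m$. For $s\ge1/2$ this is Theorem 3(i) with $q=2$. Assume from now on that $s<1/2$.

*Step 1: the features.* In group 5, let $r(y)$ be the number at risk, and $r_b(y)$ the number at risk with $T\in b$. For $1\le j\le J$ and $a,b\in\mathcal B_j$ with $b$ to the left of $a$, define

$$
Q_{ab}=\{(y,t)\in a\times b:\ r_b(y)\ge\log^2n\},\qquad
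\pi_{ab}(y)=1\{y\in a\}\,\frac{r_b(y)}{r(y)},
$$

$$
u_{ab}=\sum_{i\in\text{group }6}\delta_i\,\pi_{ab}(X_i)+(\log n)^2\sup_y\pi_{ab}(y),
$$

with $0/0=0$. Put $\kappa=n^{-2}$, $\gamma_j=2^{J-j}/(J-j+1)^2$ and $v=(\kappa m)^2$. The *cohort features* are

$$
\Phi_{ab}=(\kappa\gamma_j/u_{ab})^{1/2}\,1_{Q_{ab}},
$$

taken over nonempty $Q_{ab}$. For these, $u_{ab}\ge1/n$. Sets at the same level are disjoint, so $|\Phi|^2\le\kappa nm\le1$.

Fix $a$, and order the subjects of group 5 who entered before $a$ by decreasing exit time. Whenever the $k$th is at risk during $a$, we have $r(y)\ge k$. Hence $\sum_b\sup\pi_{ab}\le1+\log n$. Also $\sum_{a,b}\pi_{ab}\le1$ at each level. It follows that

$$
\sum_{a,b\in\mathcal B_j}u_{ab}\le n+2^j(1+\log n)\log^2n\lesssim n. \tag{15}
$$

*Step 2: the effective dimension.* We use the relative deviation inequalities of Vapnik and Chervonenkis [5, Theorem 5.1]. For an empirical measure $P_\ell$ and a class with shatter coefficient $\mathcal S$, they state that with probability at least $1-2/n$ every set in the class satisfies

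$$
|P-P_\ell|^2\le4\max(P,P_\ell)\log\{4n\,\mathcal S(2\ell)\}/\ell.
$$

Apply this to rectangles in the $(T,X)$-plane, for which $\mathcal S$ is polynomial. For large $n$, we obtain simultaneously for all $b$ and $y$

$$
\ell C_b(y)\le2r_b(y)+\tfrac12\log^2n,\qquad
r(y)\le2\ell C(y)+\tfrac12\log^2n. \tag{16}
$$

Put $e_{ab}=\ell\int_aC_b\,1\{r_b\ge\log^2n\}\,d\Lambda$. On (16), $r_b/r\gtrsim C_b/C$ wherever $r_b\ge\log^2n$. Given group 5, the sum in $u_{ab}$ therefore has mean

$$
\mu_{ab}\ge L^{-1}\ell\int\pi_{ab}\,C\,d\Lambda\gtrsim e_{ab}.
$$

If $\mu_{ab}\le(\log n)^2\sup\pi_{ab}$, then $u_{ab}\ge\mu_{ab}$. Otherwise, Chernoff's bound gives $u_{ab}\ge\mu_{ab}/2$ except with probability $\exp\{-(\log n)^2/8\}$. There are $O(n^2)$ pairs. So, with probability tending to one uniformly over laws, (16) holds and $e_{ab}\lesssim u_{ab}$ for all of them. Condition on groups 5 and 6 within this event.

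Let $\Gamma_j$ be the diagonal block of $\Gamma$ at level $j$. Since $w\le\ell C$ and the sets at that level are disjoint,

$$
\Big\|\sum_{a,b}\theta_{ab}\Phi_{ab}\Big\|^2\le\kappa\gamma_j\sum_{a,b}\theta_{ab}^2\frac{e_{ab}}{u_{ab}}\lesssim\kappa\gamma_j\sum_{a,b}\theta_{ab}^2.
$$

The block has dimension at most $4^j$, so $(\mathrm{tr}\,\Gamma_j^2)^{1/2}\lesssim\kappa\gamma_j2^j$. Write $\Gamma=HH^\top$ with row blocks $H_j$. The triangle inequality applied to $H^\top H=\sum_jH_j^\top H_j$ gives

$$
\mathcal D^{1/2}\le(\mathrm{tr}\,\Gamma^2)^{1/2}\le\sum_j(\mathrm{tr}\,\Gamma_j^2)^{1/2}\lesssim\kappa m=\sqrt v.
$$

*Step 3: approximation.* Put $\psi(y,t)=\varphi(y,t)-\varphi(y,y)$, so that $\|\varphi-\psi\|=0$. On each dyadic square of level $j$, let $\psi_j$ equal the value of $\psi$ at the lower left corner. Then $\psi_0=0$ and $\|\psi-\psi_J\|^2\lesssim nm^{-2s}\asymp m$. The difference $\psi_j-\psi_{j-1}$ is constant on the squares of level $j$, is $O(2^{-js})$, and vanishes on the diagonal ones.

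Restrict each difference to the sets $Q_{ab}$ of its level, and sum over $j$. The result has the form $\theta^\top\Phi$. Where $r_b<\log^2n$, (16) gives $\ell C_b\le3\log^2n$. By (12), the part removed at level $j$ thus has squared norm $\lesssim2^{j(1-2s)}\log^2n$. The sum of these norms is $\lesssim m^{1/2-s}\log n=o(\sqrt m)$. Hence

$$\|\varphi-\theta^\top\Phi\|^2\lesssim m.$$

By (15) and $s<1/2$,

$$
|\theta|^2\lesssim\sum_j\frac{n2^{-2js}}{\kappa\gamma_j}
=\frac n{\kappa m}\sum_j(J-j+1)^22^{j(1-2s)}\lesssim\frac{nm^{-2s}}\kappa\asymp\frac m\kappa.
$$

So $m^2/(m+|\theta|^2)\gtrsim\kappa m=\sqrt v$, and (7) holds once $I_n\ge M\log(e/\alpha)\,m$ with $M$ large. Theorem 2, applied conditionally with $\beta/2$ in place of $\beta$, completes the proof. ■

**Proof of Corollary 1.** For each $1\le J\le\log_2n$, use the polynomial features of degree less than $s_0$ and, if $Z=T$, also the cohort features. Reject if any of these tests rejects at level $\alpha/(2\log_2n)$. Theorem 1 and the union bound give level $\alpha$. Raising the polynomial degree changes only constants, so Theorems 3(i) and 4(i) give the rates.

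For a fixed law, dominated convergence gives $I_n/\ell\to\Delta$. Choose a dyadic step function $g$ with $\int C\,E_y(\varphi-g)^2\,d\Lambda\le\Delta/8$. Then $\|\varphi-g\|^2\le I_n/4$ for large $n$. Also $g=\theta^\top\Phi$ for the polynomial features with some fixed $J$, for which $\theta$ is fixed and $v$ is bounded. Thus, for every $\beta>0$, (7) holds at level $\alpha/(2\log_2n)$ for large $n$. ■
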